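# A SHORT ANALYSIS OF DATA-DRIVEN QUICKEST CHANGE DETECTION IN MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kernel CuSum test of Zhang, Sun, Herrera and Zou is revisited. The test detects a switch between two unknown, uniformly ergodic Markov transition kernels. Its main guarantee is a worst-case delay at most linear in the threshold, together with an average run length at least exponential in the threshold. A short, self-contained proof of both bounds is given, for every threshold and with no loss in the constants. The delay bound follows from a scalar variance estimate, and the run length bound from a calculus estimate for the hyperbolic cosine of the block statistic. No concentration theorem is invoked.

***Index Terms***— Quickest Change Detection, Maximum Mean Discrepancy, Uniform Ergodicity, CuSum, Optional Stopping.

## 1. INTRODUCTION

Consider a stream of observations whose law changes at an unknown time. Quickest change detection asks for an alarm that comes soon after the change and rarely before it. For dependent observations with known laws, Lai [1] showed under general conditions that the best delay is logarithmic in the average run length (ARL) to a false alarm. When the laws are unknown, the likelihood ratio can be replaced by the maximum mean discrepancy (MMD) [2] between recent samples and reference samples, as Flynn and Yoo [3] did for independent data.

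For Markov chains, Chen, Tang and Gupta [4] proposed applying the MMD to consecutive pairs of samples. Their analysis, and its extension to mixing processes [5], rely on concentration theorems and give bounds for large thresholds. The closest work is that of Zhang, Sun, Herrera and Zou [6], who use non-overlapping blocks and bound the ARL and the worst-case average detection delay (WADD) at every threshold. Their proof [7] uses ergodicity of the pair chain, a bound on the expected MMD error, and a McDiarmid-type tail bound, the last two extending [8]. The delay is then treated by repeated trials of a tuned length. The ARL is treated by tail integration, a maximal inequality and a decomposition into excursions. More recent concentration results for Hilbert-valued functions of Markov chains appear in [9, 10].

In this paper, we prove both bounds of [6] by a shorter route. After the change, we project onto a single direction and truncate the increments, so that a variance bound and Wald's argument [11] suffice. Before the change, we compare the two streams directly with each other. One application of Grönwall's inequality controls the hyperbolic cosine of their MMD, and this estimate replaces both the mean bound and the tail bound. Optional stopping then finishes the proof.

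The ingredients have classical origins. Proposition 2 is a Hilbert-space variant of Rio's Hoeffding-type inequality [12, Ch. 2], and related vector-valued moment bounds are in [13]. The potential $\cosh\|x\|$ is the one Pinelis [14] used for martingales. The last step for the ARL is the standard Shiryaev–Roberts argument [15], which also underlies e-detectors [16]. Our contribution is the short proof that results from combining these ideas.

## 2. PROBLEM FORMULATION

The observations $\{X_i\}_{i\ge1}$ take values in a measurable space $\mathcal X$. Their transition kernel switches from $P$ to $Q$ at an unknown time $\tau$. A reference sequence $\{Y_i\}_{i\ge1}$ follows $P$ throughout. Both sequences are Markov with respect to $\mathcal F_s=\sigma(X_i,Y_i:i\le s)$, as is the case when they are independent. The initial laws are arbitrary.

Write $\mathbb E_\tau$ for expectation with a change at $\tau$, and $\mathbb E_\infty$ for expectation with no change. A stopping time $T$ is assessed by

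$$\mathrm{ARL}(T)=\mathbb E_\infty[T],\qquad \mathrm{WADD}(T)=\sup_{\tau\ge1}\operatorname{ess\,sup}\mathbb E_\tau[(T-\tau)^+\mid\mathcal F_{\tau-1}].$$

We use the ergodicity assumption of [6].

**Assumption 1.** *Each $K\in\{P,Q\}$ has an invariant law $\pi_K$ and constants $R_K<\infty$, $0<\lambda_K<1$ such that $\sup_A|K^r(z,A)-\pi_K(A)|\le R_K\lambda_K^r$ for all $z\in\mathcal X$ and $r\ge1$.*

Put $L_K=\sum_{r\ge1}R_K\lambda_K^r$.

### 2.1. Preliminaries: Maximum Mean Discrepancy

Let $k$ be a positive definite kernel on the pair space $\mathcal X\times\mathcal X$, with $0\le k\le1$ and reproducing kernel Hilbert space $\mathcal H_k$. As usual, $k$ is measurable and $\mathcal H_k$ is separable. A law $F$ has the embedding $\mu_F=\int k(u,\cdot)F(du)$, and the MMD is $D(F,G)=\|\mu_F-\mu_G\|$. The bounds on $k$ give

$$\|k(u,\cdot)-k(u',\cdot)\|^2=k(u,u)+k(u',u')-2k(u,u')\le2. \tag{1}$$

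For a chain $Z$ with kernel $K$, let $\tilde Z_i=(Z_i,Z_{i+1})$. The stationary pair law is $F_K(dz,dz')=\pi_K(dz)K(z,dz')$, and we abbreviate $\mu_{F_K}$ to $\mu_K$. Define

$$g_r^K(z)=\mathbb E[k(\tilde Z_{i+r},\cdot)\mid Z_i=z],\qquad r\ge0.$$

By (1), any two values of $g_0^K$ are at distance at most $\sqrt2$. Moreover, $g_r^K(z)-\mu_K$ is the integral of $g_0^K$ against $K^r(z,\cdot)-\pi_K$. For $r\ge1$, this signed measure is a difference of two probability measures, multiplied by a factor at most $\min\{1,R_K\lambda_K^r\}$. Hence

$$\|g_r^K(z)-\mu_K\|\le\sqrt2\min\{1,R_K\lambda_K^r\},\qquad r\ge1. \tag{2}$$

## 3. MAIN RESULTS

We first recall the test of [6]. Fix a block size $m\ge2$ and an offset $\sigma>0$, and let $n=m-1$. Block $t\ge1$ consists of the $m$ samples following time $s=m(t-1)$. Its MMD and its score are

$$D_t=\Big\|\frac1n\sum_{i=1}^n\big(k(\tilde X_{s+i},\cdot)-k(\tilde Y_{s+i},\cdot)\big)\Big\|,\qquad S_t=D_t-\sigma.$$

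For a threshold $c>0$, the alarm time is

$$T(c)=\inf\Big\{mt:\max_{1\le i\le t}\sum_{j=i}^tS_j>c\Big\}. \tag{3}$$

Blocks are numbered from 0 in [6]. We start from 1 so that block $t$ ends at time $mt$; the proofs work with either numbering. The constants of [6] are

$$a_K=\sqrt{\frac{2-2\lambda_K+4R_K}{n(1-\lambda_K)}},\qquad a=a_P+a_Q,\qquad d=D(F_P,F_Q)-\sigma.$$

Note that $a_K^2\ge(2+4L_K)/n$.

We begin with the delay. The second line of (4) is the bound of [6, Theorem 1], where the condition $d>a$ is implicit.

**Theorem 1.** *If $d>a$, then for every $c>0$,*

$$\begin{aligned}\mathrm{WADD}(T(c))&\le\frac{mc}{d-a}+2m+\frac{a}{d-a}\,m\\&\le\frac{(a+d+2\sqrt{ad})\,mc}{(d-a)^2}+2m+\frac{a+\sqrt{ad}}{d-a}\,m.\end{aligned} \tag{4}$$

*Proof.* Let $f=(\mu_Q-\mu_P)/\|\mu_Q-\mu_P\|$ and $t_0=\lceil\tau/m\rceil$. Consider a block $t>t_0$, with $s=m(t-1)$. Projecting onto $f$ gives $S_t\ge d+U_X-U_Y$, where

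$$U_X=\frac1n\sum_{i=1}^nf(\tilde X_{s+i})-\langle f,\mu_Q\rangle,\qquad U_Y=\frac1n\sum_{i=1}^nf(\tilde Y_{s+i})-\langle f,\mu_P\rangle.$$

The truncated score $S_t'=\min\{S_t,d\}$ is therefore at least $d-|U_X|-|U_Y|$. By Proposition 1 below and the Cauchy–Schwarz inequality,

$$\mathbb E_\tau[S_t'\mid\mathcal F_s]\ge d-a.$$

Let $N$ be the first $j$ for which $S'_{t_0+1}+\dots+S'_{t_0+j}>c$. Up to and including step $N$, these sums are at most $c+d$. Optional stopping at $N\wedge j$, followed by $j\to\infty$, gives

$$(d-a)\,\mathbb E_\tau[N\mid\mathcal F_{\tau-1}]\le c+d.$$

Since $T(c)\le m(t_0+N)$ and $mt_0-\tau<m$, the WADD is at most $m+m(c+d)/(d-a)$. This is the first line of (4). The second follows term by term. □

The proof used the following scalar estimate.

**Proposition 1.** *Let $Z$ be $X$ or $Y$, and suppose that it follows the kernel $K$ from time $s\ge1$ onward. If $\|f\|\le1$, then $U=\frac1n\sum_{i=1}^nf(\tilde Z_{s+i})-\langle f,\mu_K\rangle$ satisfies $\mathbb E[U^2\mid\mathcal F_s]\le a_K^2$.*

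*Proof.* All moments are conditional on $\mathcal F_s$. By (1), $f_i=f(\tilde Z_{s+i})$ lies in an interval of length $\sqrt2$. Thus $\operatorname{Var}f_i\le\frac12$, and so $\operatorname{Cov}(f_i,f_{i+1})\le\frac12$. For $r\ge1$, conditioning on $\mathcal F_{s+i+1}$ and using (2) gives

$$\operatorname{Cov}(f_i,f_{i+1+r})=\mathbb E\big[(f_i-\mathbb Ef_i)\,\langle f,g_r^K(Z_{s+i+1})-\mu_K\rangle\big]\le R_K\lambda_K^r.$$

Summing yields $\operatorname{Var}U\le(\frac32+2L_K)/n$. Also by (2), $|\mathbb EU|\le\sqrt2\min\{1,L_K/n\}$, so $(\mathbb EU)^2\le2L_K/n$. Hence $\mathbb EU^2\le(\frac32+4L_K)/n\le a_K^2$. □

We turn to the ARL, for which we need one inequality on sums of dependent vectors.

**Proposition 2.** *Let $\xi_1,\dots,\xi_n$ be random vectors in a separable real Hilbert space, adapted to a filtration $(\mathcal G_i)$. Suppose that for some constants $A,B$ and every $i$, almost surely,*

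$$\|\xi_i\|\le A,\qquad\sum_{j>i}\big\|\mathbb E[\xi_j\mid\mathcal G_i]\big\|\le B.$$

*Then $\mathbb E\cosh\|\xi_1+\dots+\xi_n\|\le\exp(nA^2/2+nAB)$.*

*Proof.* The function $C(x)=\cosh\|x\|$ is a power series in $\|x\|^2$, so it is smooth and $\nabla C(0)=0$. At $x\ne0$, its Hessian has eigenvalue $\cosh\|x\|$ along $x$ and eigenvalue $\sinh\|x\|/\|x\|$ orthogonally to $x$. Hence $\|\nabla^2C(x)\|\le C(x)$ everywhere.

Interpolate the partial sums by $M(t)=\int_0^t\xi_{\lceil s\rceil}\,ds$ for real $t\in[0,n]$. Apply the fundamental theorem of calculus to $C(M(\cdot))$ and then to $\nabla C(M(\cdot))$, and exchange the integrals:

$$\begin{aligned}C(M(t))&=1+\int_0^t\big\langle\nabla C(M(r)),\xi_{\lceil r\rceil}\big\rangle\,dr\\&=1+\int_0^t\big\langle\nabla^2C(M(s))\,\xi_{\lceil s\rceil},\;M(t)-M(s)\big\rangle\,ds.\end{aligned}$$

In the last inner product, the first vector is $\mathcal G_{\lceil s\rceil}$-measurable and has norm at most $A\,C(M(s))$. The conditional mean of the second, given $\mathcal G_{\lceil s\rceil}$, has norm at most $A(\lceil s\rceil-s)+B$. So the continuous function $u(t)=\mathbb E\,C(M(t))$ satisfies

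$$u(t)\le1+\int_0^t\beta(s)u(s)\,ds,\qquad\beta(s)=A^2(\lceil s\rceil-s)+AB.$$

Grönwall's inequality gives $u(n)\le\exp\int_0^n\beta(s)\,ds=\exp(nA^2/2+nAB)$. □

To apply this to the test, define

$$\kappa=\sup_{x,y\in\mathcal X}\sum_{r\ge0}\|g_r^P(x)-g_r^P(y)\|,\qquad v=\frac{2(1+\sqrt2\,\kappa)}{n}.$$

By (1) and (2), $\kappa\le\sqrt2(1+2L_P)$, and therefore

$$v\le(6+8L_P)/n\le3a_P^2. \tag{5}$$

The ARL bound of [6] is expressed through

$$h=\sigma-2a_P,\qquad b=\frac{2(1+2\Gamma_P)}{\sqrt n},\qquad\phi(q)=\sqrt\pi\,qb\,\exp\Big(-qh+\frac{q^2b^2}4\Big).$$

No formula for $\Gamma_P$ is printed in [6]. It is identified there with the dependence constant assumed in [8, Assumption 3.1], for the pair chain and an arbitrary starting state. Accordingly, we let $\Gamma_P$ be *any* number such that

$$\Big|\mathbb E\big[G\big(k(\tilde Z_1,\cdot),\dots,k(\tilde Z_\ell,\cdot)\big)\mid Z_1=z\big]-\mathbb E_{Z_1\sim\pi_P}\big[G\big(k(\tilde Z_1,\cdot),\dots,k(\tilde Z_\ell,\cdot)\big)\big]\Big|\le\Gamma_P \tag{6}$$

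for all $z$, all $\ell$, and all real functions $G$ that are 1-Lipschitz in each argument. Here $Z$ follows $P$. This constant enters only the last assertion below, which is [6, Theorem 2].

**Theorem 2.** *Let $h>0$ and $q_*=2\sqrt{\sigma^2-v}\,/\,v$. Then for every $c>0$,*

$$\mathrm{ARL}(T(c))\ge m\,e^{q_*c},\qquad\text{and}\qquad q_*\ge\frac{2(a_P+h)}{v}\ge\frac{2(a_P+h)}{3a_P^2}. \tag{7}$$

*In particular, $\mathrm{ARL}(T(c))\ge m\,e^{qc}$ for every $q>0$ with $\phi(q)\le1$.*

*Proof.* By (5), $\sigma^2-v\ge(2a_P+h)^2-3a_P^2\ge(a_P+h)^2$. So $q_*$ is well defined and obeys the lower bounds in (7).

*One block.* Fix $t$, put $s=m(t-1)$, and take

$$\xi_i=\frac{q_*}n\big(k(\tilde X_{s+i},\cdot)-k(\tilde Y_{s+i},\cdot)\big),\qquad\mathcal G_i=\mathcal F_{s+i+1}.$$

With no change, both sequences follow $P$, so for $r\ge0$,

$$\mathbb E_\infty[\xi_{i+1+r}\mid\mathcal G_i]=\frac{q_*}n\big(g_r^P(X_{s+i+1})-g_r^P(Y_{s+i+1})\big).$$

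Proposition 2 thus applies with $A=\sqrt2q_*/n$ and $B=\kappa q_*/n$. It still applies after conditioning on any event in $\mathcal F_s$ of positive probability. Hence

$$\mathbb E_\infty[\cosh(q_*D_t)\mid\mathcal F_s]\le e^{q_*^2v/2}=e^{\sqrt{1+q_*^2\sigma^2}-1}\le\cosh(q_*\sigma). \tag{8}$$

The equality holds because $(1+q_*^2v/2)^2=1+q_*^2\sigma^2$. The last inequality follows by integrating $x/\sqrt{1+x^2}\le\tanh x$ over $[0,q_*\sigma]$, which in turn follows from $x\le\sinh x$.

Let $W=\mathbb E_\infty[e^{q_*D_t}\mid\mathcal F_s]$. Jensen's inequality gives $\mathbb E_\infty[e^{-q_*D_t}\mid\mathcal F_s]\ge1/W$, so (8) implies $\cosh(\log W)\le\cosh(q_*\sigma)$. Thus $W\le e^{q_*\sigma}$, that is,

$$\mathbb E_\infty[e^{q_*S_t}\mid\mathcal F_{m(t-1)}]\le1. \tag{9}$$

*Optional stopping.* Set $V_0=0$ and

$$V_t=\sum_{i=1}^t\exp\Big(q_*\sum_{j=i}^tS_j\Big)=(1+V_{t-1})\,e^{q_*S_t}.$$

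By (9), $V_t-t$ is a supermartingale. Let $N=T(c)/m$, and assume $\mathbb E_\infty N<\infty$, since otherwise there is nothing to prove. By (3), $V_N>e^{q_*c}$. Fatou's lemma and optional stopping give

$$e^{q_*c}\le\liminf_{t\to\infty}\mathbb E_\infty V_{N\wedge t}\le\mathbb E_\infty N,$$

which proves (7).

*Comparison with $\phi$.* Given $x,y$, use $G(w_1,\dots,w_\ell)=\sum_{r<\ell}\langle e_r,w_{r+1}\rangle$ in (6), where $e_r$ is the unit vector along $g_r^P(x)-g_r^P(y)$, or zero if this difference vanishes. Comparing $z=x$ with $z=y$ and letting $\ell\to\infty$ gives $\kappa\le2\Gamma_P$. Hence

$$2v\le4(1+2\sqrt2\,\Gamma_P)/n\le b^2.$$

If $\phi(q)\le1$, then either $\sqrt\pi\,qb\le1$ or the exponential factor is at most 1. In the first case, $q\le1/\sqrt v\le2a_P/v$ by (5). In the second, $q\le4h/b^2\le2h/v$. In both cases $q\le q_*$ by (7). □

The comparison uses only $b^2\ge2v$. By (5), it therefore also covers every $\Gamma_P>0$ with $(1+2\Gamma_P)^2\ge3+4L_P$, whether or not (6) holds.

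The argument also avoids a gap in the earlier proof. In [7, Eq. (13)], the left side of (9), with $q$ in place of $q_*$, is bounded by $\phi(q)$ by applying an upper-tail estimate to deviations of both signs. That bound fails for small $q$, since the expectation tends to 1 while $\phi(q)$ tends to 0. Theorem 2 shows that the stated ARL bound holds nevertheless.

Finally, suppose that $2a_P<\sigma<D(F_P,F_Q)-a$. Such an offset exists for all large $m$ whenever $D(F_P,F_Q)>0$. For a target $\psi>m$, the threshold $c=\log(\psi/m)/q_*$ gives

$$\mathrm{ARL}(T(c))\ge\psi,\qquad\mathrm{WADD}(T(c))\le\frac{m\log(\psi/m)}{q_*(d-a)}+2m+\frac{am}{d-a}=\mathcal O(\log\psi).$$

This is the main conclusion of [6], and it has the order of Lai's lower bound [1].

## 4. NUMERICAL RESULTS

Since the test is unchanged, we evaluate the bounds and refer to [6] for simulations. Suppose that $R_P=R_Q=1$, $\lambda_P=\lambda_Q=1/2$ and $D(F_P,F_Q)=0.8$, and take $m=1001$ and $\sigma=0.3$. Then $a=0.2$, $d=0.5$ and $h=0.1$.

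The first line of (4) is about $m(3.3c+2.7)$, while the bound of [6] is about $m(14.8c+3.7)$. By (5), $v\le0.014$, so $q_*>39$. For comparison, if $\Gamma_P=2$, the condition $\phi(q)\le1$ forces $q<2$.

## 5. CONCLUSION

We reproved the delay and false alarm guarantees of [6], each from one elementary block estimate and one use of optional stopping. The proofs also give a smaller delay bound and an ARL exponent that does not involve $\Gamma_P$. Proposition 2 does not use the Markov property, so a natural next question is whether it also shortens the analysis of hidden Markov models in [7].
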